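# The Edge of Chaos without the Gaussian Approximation: Finite Fan-In and Stable Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a deep random network merges its inputs or drives them apart is usually decided by a Gaussian calculation, which is exact only if each neuron has infinitely many incoming connections. We solve the problem for every finite fan-in $n\ge2$, for tanh-like non-linearities with Gaussian weights and biases. The joint law of a neuron on any finite set of distinct inputs converges as the depth grows, to a limit that does not depend on the inputs. The inputs merge if and only if $\min_{1\le s\le2}\lambda(s)\le1$, where $\lambda(s)$ is the top eigenvalue of an integral operator. For large $n$ this gives the classical edge of chaos with a Hermite correction of order $1/n$. For every $n\geq3$ it also gives a phase with no Gaussian counterpart: gradients vanish exponentially, yet a network of width $N$ keeps its inputs apart for $e^{cN}$ layers.

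## 1 Introduction

A basic prediction of infinite-width theory is that deep tanh networks have an ordered phase, in which all inputs acquire the same representation, and a chaotic phase, in which nearby inputs separate [SCS88, PLR+16]. The two phases meet where the Gaussian average $\sigma_w^2\,\mathbb E[\varphi'(z)^2]$ equals one. This curve also separates vanishing from exploding gradients, and it is a standard guide to initialisation [SGGS17, HDR19].

A neuron with $n$ incoming connections, however, is not Gaussian. Nica and Ortmann [NO24] studied the map that produces a neuron from $n$ independent copies of the previous one. They computed its para-Gaussian correction of order $1/n$, and proposed iterating it to understand many layers and many inputs. In a fully connected network the neurons of a layer are only conditionally independent, which produces further terms [NO26]. The iteration with independent copies is exact for wide *sparse* networks, in which each neuron reads $n$ randomly chosen neurons of the previous layer.

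Here we determine the limit of this iteration at fixed $n$, for tanh-like non-linearities with a Gaussian bias. Section 2 states the main theorem, which locates the edge of chaos and includes the critical case. Section 3 shows that gradients obey a different criterion and connects both criteria to the para-Gaussian expansion. The main theorem is proved in Section 4, which treats two inputs, and Section 5, which treats any finite number.

## 2 The Layer Map at Infinite Depth

**Definition 1.** Let $\varphi$ be odd, $C^2$ and concave on $[0,\infty)$, with $\varphi'>0$, $\varphi(\infty)=1$ and $\varphi''/\varphi'$ bounded. Examples are $\tanh$ and $\frac2\pi\arctan$. Fix $n\ge2$ and $\sigma_w,\sigma_b>0$, and put $a=\sigma_w/\sqrt n$. For a finite set $I$ of inputs, the ***layer map*** $T$ sends a law $\Pi$ on $\mathbb R^I$ to the law of

$$z'_\alpha=\sigma_bB+a\sum_{j=1}^nW_j\,\varphi(z_{\alpha,j}),\qquad\alpha\in I,\tag{1}$$

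where the vectors $z_{\cdot,j}\sim\Pi$ and the standard Gaussians $B,W_1,\dots,W_n$ are all independent.

We compare laws by the Wasserstein-1 distance between their images under $\varphi$. Allowing the values $\pm\infty$ makes the space of laws compact, and $T$ is Lipschitz on it. For a two-input law $\pi$, put

$$d(\pi)=\mathbb E\big(\varphi(z_1)-\varphi(z_2)\big)^2.$$

Let $\mathcal K_\varepsilon$ be the set of laws for which every pair of distinct indices has $d\ge\varepsilon$. A law is *separating* if it lies in some $\mathcal K_\varepsilon$ with $\varepsilon>0$. For example, a Gaussian first layer applied to distinct inputs has a separating law.

The law $T^\ell\Pi$ is that of the root $o$ of an $n$-ary tree of height $\ell$, with iid leaves of law $\Pi$ and the rule (1) at every other vertex. For one input, $T$ has a unique fixed point $\mu$ (Lemma 4). The trees with leaves of law $\mu$ are consistent, so they extend to an infinite tree. Let $\xi$ be the conditional law of its root given all weights and biases, and set

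$$\Pi_*=\mathbb E\big[\xi^{\otimes I}\big].$$

The threshold involves only one path of the tree. The activation of a neuron, as a function of the activation $x$ of its first child, is the random map

$$f(x)=\varphi(\eta+aW_1x),\qquad \eta=\sigma_bB+a\sum_{j=2}^nW_j\varphi(z_j),\qquad z_j\sim\mu .$$

For $s>0$, let $\lambda(s)$ be the spectral radius on $C[-1,1]$ of

$$\mathcal L_su(x)=n\,\mathbb E\big[|f'(x)|^s\,u(f(x))\big],\qquad\text{and define}\qquad \chi=\min_{1\le s\le2}\lambda(s).\tag{2}$$

**Theorem 2.** *For every finite $I$ and every separating law $\Pi$, we have $T^\ell\Pi\to\Pi_*$. Moreover:*

1. *(Order.) If $\chi\le1$, then $\xi$ is almost surely a point mass, and the convergence is uniform over all laws $\Pi$. If $\pi$ is a separating two-input law with equal marginals, then $d(T^\ell\pi)^{1/\ell}\to\chi$.*
2. *(Chaos.) If $\chi>1$, then $\xi$ almost surely has no atoms, and the convergence is uniform on each $\mathcal K_\varepsilon$.*
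3. *(The edge.) For all two-input laws $\pi$ and all $\ell\ge2$,*
$$d(T^\ell\pi)\le C\Big(\log_+\chi+\frac{\log\ell}{\ell}\Big),\tag{3}$$
*where, for given $n$ and $\varphi$, the constant $C$ is locally bounded in $(\sigma_w,\sigma_b)$.*

Thus order and chaos never coexist, and the limiting distance between inputs does not jump as $\chi$ crosses one.

The uniformity in Theorem 2 carries the result to finite width. Consider a network with $N$ neurons per layer, in which each neuron applies (1) to $n$ neurons drawn independently and uniformly from the previous layer. Let layer $0$ be iid with a separating law $\Pi$, and let $\widehat\Pi_\ell$ be the empirical law of layer $\ell$.

**Corollary 3.** *For every $\varepsilon>0$ there are $k,c,C>0$ such that, for all $N$ and $L$,*

$$\mathbb P\big(\operatorname{dist}(\widehat\Pi_\ell,\Pi_*)\le\varepsilon\ \text{ for all }k\le\ell\le L\big)\ge1-CLe^{-cN}.$$

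Theorem 2 concerns fixed $n$ and unbounded depth, whereas the Edgeworth expansions of [NO24, NO26, Cel26] concern fixed depth and large $n$. Finite-width shifts of the edge of chaos in fully connected networks are studied in [Cae26]. At finite fan-in, the transition is classical for binary neurons [DP86, BN04]. It has also been studied by branching-process approximations for quantised neurons [BSL10], and by numerical solution of mean-field equations for continuous ones [Met25].

In probabilistic terms, $\xi$ is a point mass when the recursion is *endogenous* [AB05]. The closest rigorous result we know is due to Warren [War05], who gave an eigenvalue criterion for endogeny on finite state spaces. We borrow from that work, and from noise sensitivity [BKS99], the idea of decomposing the root according to the leaves on which it depends. The new difficulty with real-valued neurons is that perturbations come in all sizes, and the infinitesimal ones do not decide the phase.

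Throughout, $c$ and $C$ denote positive constants that do not depend on the depth.

## 3 A Single Input: Gradients and Connection to Para-Gaussians

Let $F_k$ be the composition of $k$ independent copies of $f$.

**Lemma 4.** *(a) For one input, $T$ has a unique fixed point $\mu$. With $r=\sigma_w^2/(\sigma_b^2+\sigma_w^2)$, every law $\nu$ satisfies $\|T^\ell\nu-\mu\|_{TV}\le Cr^\ell$.*

*(b) The operator $\mathcal L_s$ has a strictly positive eigenfunction $u_s$ with eigenvalue $\lambda(s)$. The function $\log\lambda$ is convex and analytic, and*

$$c_s\lambda(s)^k\le n^k\,\mathbb E|F_k'(x)|^s\le C_s\lambda(s)^k\qquad(k\ge0,\ |x|\le1).\tag{4}$$

*Proof.* (a) After one step $z=\sqrt\Sigma\,\zeta$, where $\zeta$ is a standard Gaussian independent of $\Sigma\in[\sigma_b^2,\sigma_b^2+\sigma_w^2]$. The variance evolves by $\Sigma'=\sigma_b^2+a^2\sum_j\varphi(\sqrt{\Sigma_j}\zeta_j)^2$. Concavity gives $0\le z\varphi(z)\varphi'(z)\le\varphi(z)^2$, so

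$$\sum_j\Big|\frac{\partial\log\Sigma'}{\partial\log\Sigma_j}\Big|\le\frac{\Sigma'-\sigma_b^2}{\Sigma'}\le r.$$

The map on laws of $\log\Sigma$ is therefore an $r$-contraction in the Wasserstein-$\infty$ distance. The claim follows, since $N(0,\Sigma)$ is Lipschitz in total variation as a function of $\log\Sigma$.

(b) The density $p$ of $\eta$ is a Gaussian mixture with variances at least $\sigma_b^2$. It is positive and bounded, with $p'\in L^1$, and

$$\mathcal L_su(x)=n\,\mathbb E\Big[|aW_1|^s\int p(z-aW_1x)\,\varphi'(z)^s\,u(\varphi(z))\,dz\Big].\tag{5}$$

Hence $\mathcal L_s$ is compact and strongly positive. By the Krein–Rutman theorem [KR48], the spectral radius of such an operator is a simple eigenvalue with a strictly positive eigenfunction. Since $\mathcal L_s^k1=n^k\mathbb E|F_k'|^s$, this proves (4), and Hölder's inequality gives convexity. Finally, $\mathcal L_s$ is analytic in $s$, and so is a simple isolated eigenvalue [Kat66]. ∎

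In the stationary tree, let $D_v=\partial\varphi(z_o)/\partial\varphi(z_v)$. Write $\nabla_\ell=(D_v)_{|v|=\ell}$, where the *level* $|v|$ is the distance from the root. By (4), $\mathbb E\|\nabla_\ell\|^2$ is of order $\lambda(2)^\ell$. The typical gradient can be much smaller.

**Theorem 5.** *In probability,*

$$\frac1\ell\log\|\nabla_\ell\|\longrightarrow\Lambda:=\min_{0<s\le2}\frac{\log\lambda(s)}{s}.$$

The single Gaussian criterion thus splits into three:

$$\underbrace{\Lambda>0}_{\text{typical gradients explode}}\ \Longrightarrow\ \underbrace{\chi>1}_{\text{chaos}}\ \Longrightarrow\ \underbrace{\lambda(2)>1}_{\text{mean-square gradients explode}}.\tag{6}$$

They agree when $n$ is large. Let $\zeta$ be a standard Gaussian, let $A(t)=\sigma_w^2\mathbb E\varphi(\sqrt t\zeta)^2$, and let $q$ solve $q=\sigma_b^2+A(q)$. Write $\langle g\rangle=\mathbb Eg(\sqrt q\zeta)$.

**Theorem 6.** *Fix $\sigma_w$ and $\sigma_b$. For all large $n$ we have $\chi=\lambda(2)=e^{2\Lambda}$, and*

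$$\chi=\sigma_w^2\,\mathbb E\Big[\varphi'(\sqrt q\zeta)^2\Big(1+\frac{C_2}{2nq}\mathrm{He}_2(\zeta)+\frac{C_4}{8nq^2}\mathrm{He}_4(\zeta)\Big)\Big]+O(n^{-2}),$$

*where $\mathrm{He}_2(x)=x^2-1$, $\mathrm{He}_4(x)=x^4-6x^2+3$, and*

$$C_4=\sigma_w^4\big(\langle\varphi^4\rangle-\langle\varphi^2\rangle^2\big),\qquad C_2=\frac{C_4A''(q)}{2(1-A'(q))}+\sigma_w^2\Big(\frac{3\langle\varphi^2\varphi'^2\rangle}{\langle\varphi'^2\rangle}-\langle\varphi^2\rangle\Big).$$

The $\mathrm{He}_4$ term is the para-Gaussian correction of [NO24]. The $\mathrm{He}_2$ term records the shift of the mean variance, together with the fact that a path carrying the gradient is not a typical path.

At fixed $n$ and large weights, both converses in (6) fail.

**Theorem 7.** *Let $\varphi=\tanh$ and $\sigma_b=b\sigma_w$, with $n$ and $b>0$ fixed. As $\sigma_w\to\infty$,*

$$\Lambda\to-\infty,\qquad\lambda(2)\to\infty,\qquad\chi\to\kappa:=\frac{2n}{\pi}\arcsin\frac1{\sqrt{n(1+b^2)}}.$$

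*Moreover, at every width $N$, the gradient $\nabla$ of an activation in layer $L$ with respect to the activations of layer $0$ satisfies $\mathbb E\|\nabla\|^{1/2}\le(C/\sqrt{\sigma_w})^L$, where $C=C(n,b)$.*

For every $n\ge3$ we have $\kappa>1$ when $b$ is small. For $n=3$ the condition is $b^2<1/3$. With large $\sigma_w$, such a network has exponentially vanishing gradients. Yet by Corollary 3 it holds any two fixed distinct inputs a macroscopic distance apart for $e^{cN}$ layers, with probability tending to one as $N\to\infty$. This behaviour is known from simulations of coupled maps as *stable chaos* [PLOK93]. If instead $\kappa<1$, the network is ordered although its mean-square gradient explodes.

Corollary 3 and Theorems 5–7 are proved in Appendix A.

## 4 Two Inputs: The Influence of One Neuron

Let $\mathcal W$ be the $\sigma$-algebra of the weights and biases of a finite tree. We use the Hoeffding decomposition [ES81]. A square-integrable function $Y$ of independent variables $X_i$ is an orthogonal sum $\sum_SY_S$, with

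$$\operatorname{Var}\mathbb E[Y|X_i]=\mathbb EY_{\{i\}}^2,\qquad\mathbb E\operatorname{Var}(Y|X_j,\,j\ne i)=\sum_{S\ni i}\mathbb EY_S^2.$$

In particular,

$$\sum_i\operatorname{Var}\mathbb E[Y|X_i]\le\operatorname{Var}Y\le\sum_i\mathbb E\operatorname{Var}(Y|X_j,\,j\ne i).\tag{7}$$

A *test function* $\psi$ is a non-constant, increasing, Lipschitz function of $\varphi$. In a tree with leaves of law $\mu$, let $o=v_0,v_1,\dots$ be the path of first children. Define the *response* $G_k(t)$ as the value of $\psi(z_o)$ when $z_{v_k}$ is replaced by $t$. It is monotone, in a direction determined by the signs of the weights on the path. It is also independent of the subtree of $v_k$.

### 4.1 Formula for $\chi$

Take $\psi=\varphi$, so that $G_k$ has the law of $F_k\circ\varphi$. Put $J_k(x)=n^k\,\mathbb E(G_k(x)-G_k(-x))^2$.

**Proposition 8.** *We have $J_k(\infty)\le C\chi^k$ and $J_k(1)^{1/k}\to\chi$.*

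*Proof.* Let $s$ attain the minimum in (2). By monotonicity $\int_{-1}^1|F_k'|\le2$. Since $1\le s\le2$, Jensen's inequality gives

$$\big(F_k(1)-F_k(-1)\big)^2\le2\int_{-1}^1|F_k'|^s.\tag{8}$$

The upper bound follows from (4).

For the lower bound, put $\gamma=(\log\lambda)'(s)$, and fix $\varepsilon>0$ and $x\in[-\varphi(1),0]$. Let $P_j$ be the absolute derivative at $x$ of the composition of the first $j$ maps applied, and let $W^{(j)}$ be the weight $W_1$ of the $j$th map. Let $\widetilde{\mathbb P}$ be the probability measure with density proportional to $P_k^s$. By (4), for $j\le k$ and fixed $|t|<s$,

$$\widetilde{\mathbb E}P_j^t\le C\big(\lambda(s+t)/\lambda(s)\big)^j,\qquad\widetilde{\mathbb E}|W^{(j)}|\le C.$$

Apply Markov's inequality, with small $t$ of either sign. With $\widetilde{\mathbb P}$-probability tending to one, uniformly in $x$, we obtain

$$\max_{j\le k}|\log P_j-j\gamma|\le\varepsilon k,\qquad\sum_{j\le k}|W^{(j)}|\le e^{\varepsilon k}.$$

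On this event, consider the interval $[x,x+\delta]$ with $\delta=e^{-k\gamma_+-3\varepsilon k}$. Suppose that the logarithm of the absolute derivative after $j-1$ maps oscillates by at most one on it. Then its image has length at most $e\delta P_{j-1}$. Since $\varphi''/\varphi'$ is bounded, the next map adds at most $C|W^{(j)}|\delta P_{j-1}$ to the oscillation. These increments sum to at most $Ce^{-\varepsilon k}$, so for large $k$ the supposition holds at every step. Therefore

$$Y:=|F_k(\varphi(1))-F_k(-\varphi(1))|\ge e^{-1}\delta P_k\ge e^{-1}e^{k(\gamma-\gamma_+)-4\varepsilon k}.$$

If $\gamma\le0$, minimality of $s$ gives $(2-s)\gamma=0$, and so

$$J_k(1)\ge c\chi^k\,\widetilde{\mathbb E}[Y^2P_k^{-s}]\ge c\chi^ke^{-10\varepsilon k}.$$

If $\gamma>0$, minimality gives $s=1$. Writing one factor of $Y$ as an integral,

$$J_k(1)\ge n^k\int_{-\varphi(1)}^0\mathbb E\big[Y|F_k'(x)|\big]\,dx\ge c\chi^ke^{-4\varepsilon k}.$$

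Since $\varepsilon$ is arbitrary, the result follows. ∎

### 4.2 Separation of inputs

**Proposition 9.** *There is $c>0$ such that $d(T\pi)\ge c\,d(\pi)$ for all $\pi$, and such that the following holds. For each $k$ there is $\varepsilon_k>0$ for which*

$$d(T^{k+1}\pi)\ge c\,J_k(1)\,d(\pi)$$

*whenever $d(\pi)\le\varepsilon_k$ and the first marginal of $\pi$ is within $\varepsilon_k$ of $\mu$ in total variation.*

*Proof.* Write $(z_v,\tilde z_v)$ for the values in the tree of height $k+1$. For $|v|=k$, with children $vj$, we have

$$\tilde z_v=z_v+\tau_v\Gamma_v,\qquad\tau_v^2=a^2\sum_j\big(\varphi(\tilde z_{vj})-\varphi(z_{vj})\big)^2\le4\sigma_w^2,\qquad\mathbb E\tau_v^2=\sigma_w^2d(\pi).$$

Here $\Gamma_v$ is, given the leaves, a unit-variance linear combination of the weights entering $v$. Given the leaves, $(z_v,\Gamma_v)$ is centred Gaussian. Because of the bias, its covariance lies in a fixed compact set of positive-definite matrices.

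Let $\mathcal C$ be generated by the leaves, the values $z_v$ on level $k$, and the weights and biases used between level $k$ and the root. Then $z_o$ is $\mathcal C$-measurable, and the $\Gamma_v$ are independent given $\mathcal C$.

Fix $v$ on level $k$, and let $H(t)$ be the conditional expectation given $\mathcal C$ of $\varphi(\tilde z_o)$ with $\tilde z_v$ replaced by $t$. This function is monotone and independent of the subtree of $v$. The left side of (7) gives

$$d(T^{k+1}\pi)\ge\mathbb E\operatorname{Var}(\varphi(\tilde z_o)|\mathcal C)\ge\frac{n^k}2\,\mathbb E\big(H(z_v+\tau_v\Gamma_v)-H(z_v+\tau_v\Gamma'_v)\big)^2,$$

where $\Gamma_v'$ is a conditionally independent copy of $\Gamma_v$.

For $0\le t\le1$, monotonicity and Cauchy–Schwarz yield

$$\int_{-2}^1(H(y+t)-H(y))^2dy\ge\frac{t^2}3\big(H(1)-H(-1)\big)^2.$$

Given the leaves, the density of $(z_v,\Gamma_v,\Gamma_v')$ is uniformly bounded below on compact sets. Restrict to $\Gamma'_v\in[0,1]$ and $4\sigma_w(\Gamma_v-\Gamma_v')\in[1,2]$, and integrate in $z_v$. This gives

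$$d(T^{k+1}\pi)\ge c\,d(\pi)\,n^k\,\mathbb E\big(H(1)-H(-1)\big)^2,$$

with $c$ independent of $k$ and $\pi$.

For $k=0$ we have $H=\varphi$, which proves the first claim. For fixed $k$ and $d(\pi)\to0$, replacing the other values $\tilde z_u$ on level $k$ by $z_u$ changes $H(\pm1)$ by $o(1)$ in $L^2$. The resulting function is the response for the first input, whose law tends to that of $G_k$ as the first marginal tends to $\mu$. Since $J_k(1)>0$, the second claim follows. ∎

If $\chi>1$, Proposition 8 lets us choose $k$ with $cJ_k(1)\ge1$. By Lemma 4(a), for all $\ell$ beyond a depth independent of $\pi$,

$$d(T^{\ell+k+1}\pi)\ge\min\big(d(T^\ell\pi),\,c^{k+1}\varepsilon_k\big).$$

Together with $d(T\pi)\ge c\,d(\pi)$, this proves

$$\chi>1\quad\Longrightarrow\quad\inf\{d(T^\ell\pi):\ell\ge0,\ d(\pi)\ge\varepsilon\}>0\quad\text{for every }\varepsilon>0.\tag{9}$$

### 4.3 Interaction between two children

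The critical case and the many-input limit rest on one estimate. It says that if two children both fluctuate, a definite share of their effect is not additive.

Consider a tree of height $\ell$ whose leaves carry iid copies of $(z,y)$, where $z\sim\mu$ and $y$ is a random vector of side information. Let $\mathcal G$ be generated by $\mathcal W$ and all the $y$'s. Given $\mathcal G$, the values on any one level are independent, and the conditional law $\xi_v$ of $z_v$ depends only on the subtree of $v$.

Let $\pi_0$ be the law of two conditionally independent copies of $z$ given $y$. If $v$ lies $j$ levels above the leaves, two independent samples from $\xi_v$ have joint law $\pi_j=T^j\pi_0$.

Fix a test function. Let $H_k$ denote either $G_k$ for all $k$, or $\overline G_k=\mathbb E[G_k|\mathcal G]$ for all $k$. In both cases $H_k$ is monotone and independent of the subtree of $v_k$. With $\Delta_\delta H(x)=H(x+\delta)-H(x)$, put

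$$V_k=n^k\,\mathbb E\operatorname{Var}_{\xi_{v_k}}(H_k),\qquad M_k(\delta)=n^k\,\mathbb E\int_{\mathbb R}(\Delta_\delta H_k)^2,\qquad M_{-1}=M_0.$$

The variance is taken with the function $H_k$ held fixed.

The function $M_k$ is even and increases with $|\delta|$. Splitting an increment into $m$ pieces of equal sign gives $mM_k(\delta)\le M_k(m\delta)\le m^2M_k(\delta)$ for integers $m\geq1$. Hence

$$M_k(t\delta)\le4(|t|+t^2)M_k(\delta)\quad(t\in\mathbb R),\qquad M_k(\delta)\ge\tfrac1{12}\delta^2M_k(1)\quad(|\delta|\le2).\tag{10}$$

We also have, for $x,x'\in[-\infty,\infty]$,

$$n^k\,\mathbb E\big(H_k(x)-H_k(x')\big)^2\le C\,M_{k-1}\big(\varphi(x)-\varphi(x')\big).\tag{11}$$

For $k=0$ this follows from (10) and the Lipschitz property of $\psi$. For $k\ge1$, the value $H_k(x)$ is $H_{k-1}(\eta+aW_1\varphi(x))$ or its conditional expectation given $\mathcal G$, where $\eta$, $W_1$ and $H_{k-1}$ are independent. Use Jensen's inequality, bound the density of $\eta$, and average over $W_1$ using (10).

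Finally, let $\delta_j=U|\varphi(z)-\varphi(z')|$, where $(z,z')\sim\pi_j$ and $U$ is independent and uniform on $[\frac12,1]$.

**Proposition 10.** *Let $0\le k<\ell$ and $j=\ell-k-1$. There is a number $Q_k\in[0,V_k]$ such that*

$$V_{k+1}\ge V_k+Q_k\quad\text{if }H=G,\qquad\qquad V_{k+1}\le V_k-Q_k\quad\text{if }H=\overline G.$$

*For every $\theta>0$ there is $c_\theta>0$, independent of $k$, $\ell$ and the side information, such that*

$$Q_k\ge c_\theta\,d(\pi_j)\,\mathbb E\big[M_k(\delta_j)-\theta M_{k-1}(\delta_j)\big]_+.$$

The proof is in Appendix A.1.

### 4.4 Proof of parts 1 and 3 of Theorem 2

Take no side information, $\psi=\varphi$ and $H=G$. Then $d_j:=d(\pi_j)$ equals $2\mathbb E\operatorname{Var}(\varphi(z_o)|\mathcal W)$ in the tree of height $j$. By martingale convergence, $d_j$ decreases to $2\mathbb E\operatorname{Var}_\xi(\varphi)$.

The law of $G_k$ does not depend on the height. Write $V_{k,j}$ for $V_k$ in the tree of height $k+j$, and $Q_{k,j}$ for $Q_k$ in the tree of height $k+j+1$. For $0<t<\min(1,1/\chi)$, define

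$$\mathcal V_j=\sum_{k\ge0}t^kV_{k,j},\qquad\mathcal Q_j=\sum_{k\ge0}t^kQ_{k,j},\qquad\mathcal M(\delta)=\sum_{k\ge0}t^kM_k(\delta).$$

These sums are finite by Proposition 8, since $V_{k,j}\le J_k(\infty)$ and $M_k(\delta)\le|\delta|J_k(\infty)$. Proposition 10 with $\theta=\frac14$, together with (10) and (11), gives

$$\mathcal Q_j\ge c\,d_j\,\mathbb E\mathcal M(\delta_j),\qquad\mathcal V_{j+1}+\mathcal Q_j\le\sum_{k\ge0}t^kV_{k+1,j}\le\min\big(\mathcal V_j/t,\ C\,\mathbb E\mathcal M(\delta_j)\big).$$

The constants do not depend on $t$. It follows that

$$(1+cd_j)\mathcal V_{j+1}\le\mathcal V_j/t,\qquad\mathcal V_1\le C\mathcal M(1),\qquad\mathcal V_{\ell+1}\ge\mathcal Q_\ell\ge c\,d_\ell^2\mathcal M(1).$$

Iterate the first inequality from $j=1$ to $\ell$, and let $t\uparrow\min(1,1/\chi)$. We obtain

$$d_\ell^2\,(1+cd_\ell)^\ell\le C\max(1,\chi)^\ell.$$

Either $d_\ell\le1/\ell$, or taking logarithms bounds $d_\ell$ by the right side of (3).

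Now let $\pi$ be arbitrary. If both marginals are $\mu$, the two root activations have the same conditional mean given $\mathcal W$, so $d(T^k\pi)\le2d_k$. In general, $T^{\ell-k}\pi$ is within $Cr^{\ell-k}$ in total variation of such a law. Hence

$$d(T^\ell\pi)\le2d_k+Cn^kr^{\ell-k}.$$

Taking $k=\lfloor c\ell\rfloor$ with $c$ small proves (3). The constants used come from $r$ and from bounds on Gaussian densities and moments, so they are locally uniform in the parameters.

If $\chi\le1$, then $d_\ell\to0$, so $\xi$ is a point mass. Uniform convergence to $\Pi_*$ follows from (3) and Lemma 4(a).

It remains to find the rate for a separating $\pi$. Proposition 9 now applies at all large depths, and gives $\liminf d(T^\ell\pi)^{1/\ell}\ge(cJ_k(1))^{1/(k+1)}$ for every $k$. The right side tends to $\chi$.

For the upper bound, let $\nu$ be the common marginal, and let $s$ attain the minimum in (2). Define $\mathcal L_s^{(j)}$ using $T^j\nu$ in place of $\mu$. By (7) and (8),

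$$d(T^\ell\pi)\le4\,\mathbb E\operatorname{Var}(\varphi(z_o)|\mathcal W)\le C\big\|\mathcal L_s^{(0)}\cdots\mathcal L_s^{(\ell-1)}1\big\|_\infty.$$

Lemma 4 gives $\mathcal L_s^{(j)}u_s\le(\chi+Cr^j)u_s$, so this is at most $C\chi^\ell$. ∎

## 5 Many Inputs: Conditional Independence

In the chaotic phase, partial information about every leaf is of no help in predicting the root.

**Proposition 11.** *In the setting of Section 4.3, suppose that $\chi>1$ and $d(\pi_0)\ge\varepsilon$. Then*

$$\mathbb E\big(\mathbb E[\psi(z_o)|\mathcal G]-\mathbb E[\psi(z_o)|\mathcal W]\big)^2\le Ce^{-c\ell},$$

*where the constants depend on the side information only through $\varepsilon$.*

*Proof.* Take $H=\overline G$ and abbreviate $M_k=M_k(1)$. By (9), the numbers $d(\pi_j)$ are bounded below. So each $\delta_j$ lies in a fixed compact subset of $(0,2]$ with probability bounded below. On that set $M_k(\delta_j)$ is comparable to $M_k$, by (10). Proposition 10 with $\theta$ small therefore gives

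$$V_k-V_{k+1}\ge c_0\big(M_k-\tfrac12M_{k-1}\big),\qquad0\le k<\ell.$$

Put $E_k=V_k+c_0M_{k-1}$. Then $E_{k+1}\le E_k-\frac{c_0}2M_{k-1}$, while (11) gives $E_k\le CM_{k-1}$. Thus $E_k$ decays geometrically, and $M_{\ell-1}\le Ce^{-c\ell}$.

Given $\mathcal W$, apply the right side of (7) to $\mathbb E[\psi(z_o)|\mathcal G]$ as a function of the $y$'s. This function equals $\int\overline G_\ell\,d\xi_{v_\ell}$, and $\overline G_\ell$ does not involve $y_{v_\ell}$. Its expected conditional variance is therefore at most

$$n^\ell\,\mathbb E\big(\overline G_\ell(\infty)-\overline G_\ell(-\infty)\big)^2\le CM_{\ell-1}.\qquad∎$$

We will take the other inputs as side information, and must check that they do not determine the remaining one. Assume $\chi>1$ and $m=|I|\ge2$, and let

$$\Omega=\bigcap_L\overline{\bigcup_{\ell\ge L}T^\ell\mathcal K_\varepsilon}.$$

This set is compact and satisfies $T\Omega=\Omega$. Its elements have all marginals equal to $\mu$ by Lemma 4, and are separating by (9).

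**Lemma 12.** *There is $c>0$ such that $\mathbb E\operatorname{Var}(\varphi(z_\alpha)\,|\,z_\beta,\ \beta\ne\alpha)\ge c$ for all $\alpha\in I$ and all laws in $\Omega$.*

*Proof.* Almost surely, two coordinates differ at a vertex whenever they differ at one of its children. Write $\Pi\in\Omega$ as $T^k\Pi'$, with $\Pi'\in\Omega$ and $n^k\ge\binom m2$. Assigning one leaf to each pair of coordinates shows that the support of $\Pi$ contains a point $(t_\alpha)\in\mathbb R^I$ with distinct coordinates. Because of the bias, it contains $(t_\alpha+x)$ for every real $x$.

Suppose that $\sum_\alpha c_\alpha\varphi(t_\alpha+x)=0$ for all $x$. Differentiate and take Fourier transforms. The transform of $\varphi'$ is non-zero near the origin, so $\sum_\alpha c_\alpha e^{it_\alpha u}=0$ for small $u$. Hence all $c_\alpha$ vanish. Thus, under any law in $\Omega$, the vector $\varphi(z)$ is not confined to a proper subspace.

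Now take a tree of height $m$ with leaves of law $\Pi$. At each of $v_{m-1},\dots,v_0$, mark the weight of the second child. Consider the Jacobian of $z_{v_i}$ with respect to the marked weights in its subtree. In passing from $v_{i+1}$ to $v_i$, the existing columns are multiplied by an almost surely invertible diagonal matrix. One new column $a\varphi(z_u)$ appears, where $u$ is the second child. It is independent of the other columns, so with positive probability it lies outside their span. The $m\times m$ Jacobian at the root is therefore invertible with positive probability.

Choose a point in the support of the leaves, weights and biases at which it is invertible. By the inverse function theorem with parameters, there are a cube and an open neighbourhood of the unmarked variables on which the conditional law of $z_o$ dominates a fixed multiple of Lebesgue measure on the cube. Probabilities of open sets are lower semicontinuous. So $T^m\Pi''$ dominates a fixed multiple of that measure for all $\Pi''$ near $\Pi$.

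The expected conditional variance is $\inf_g\mathbb E(\varphi(z_\alpha)-g(z_\beta,\beta\ne\alpha))^2$, so this domination bounds it below. Compactness and $T^m\Omega=\Omega$ finish the proof. ∎

*Proof of part 2 of Theorem 2.* Let $\Pi\in\Omega$ and let $\psi_\alpha$ be test functions. For any $\ell$, write $\Pi=T^\ell\Pi'$ with $\Pi'\in\Omega$.

In $\mathbb E\prod_\alpha\psi_\alpha(z_{\alpha,o})$, replace the factors one at a time by their conditional expectations given $\mathcal W$. At the step for $\alpha$, use the side information $y=(z_\beta)_{\beta\ne\alpha}$. All the other factors are bounded and $\mathcal G$-measurable. By Lemma 12 and Proposition 11, the replacement costs at most $Ce^{-c\ell}$. Letting $\ell\to\infty$ and using martingale convergence in the stationary tree, we find

$$\int\prod_\alpha\psi_\alpha(z_\alpha)\,d\Pi=\mathbb E\prod_\alpha\int\psi_\alpha\,d\xi.$$

Such products determine the law, so $\Omega=\{\Pi_*\}$. This is the asserted uniform convergence.

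Finally, let $p_*$ be the probability that two coordinates agree under $\Pi_*$. Since $T\Pi_*=\Pi_*$, we have $p_*=p_*^n$, and (9) gives $p_*<1$. Hence $\mathbb E\sum_x\xi(\{x\})^2=p_*=0$. ∎

## 6 Conclusion

For tanh-like networks with a bias, the number $\chi$ decides between order and chaos at every finite fan-in, and the infinite-depth law of any set of distinct inputs is $\mathbb E[\xi^{\otimes I}]$. The para-Gaussian expansion describes the threshold when the fan-in is large. At fixed fan-in, neither typical nor mean-square gradients locate it in general.

The proofs use the bias and the boundedness and monotonicity of $\varphi$, so they do not cover zero bias, ReLU or non-monotone activations. We also have not determined the exact decay rate at $\chi=1$. Theorem 2 shows that, for inputs with equal marginals, it is slower than exponential and at most of order $(\log\ell)/\ell$.

## A Remaining Proofs

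### A.1 Proof of Proposition 10

Hold $H_k$ and $\mathcal G$ fixed, and decompose $Y=H_k(z_{v_k})$ as a function of the $n$ children of $v_k$. Then $V_k=n^k\sum_{S\ne\emptyset}\mathbb EY_S^2$. By symmetry between the children,

$$V_{k+1}=n^k\sum_S|S|\,\mathbb EY_S^2\quad\text{if }H=G,\qquad V_{k+1}=n^k\sum_{|S|=1}\mathbb EY_S^2\quad\text{if }H=\overline G.$$

The first assertions therefore hold with $Q_k=n^k\sum_{S\supseteq\{1,2\}}\mathbb EY_S^2$. Resampling the first two children gives

$$Q_k=\frac{n^k}4\,\mathbb E\big(\Delta_{aW_1X_1}\Delta_{aW_2X_2}H_k(z_{v_k})\big)^2,$$

where $X_i=\varphi(z_i')-\varphi(z_i)$ and the pairs $(z_i,z_i')$ are independent with law $\pi_j$.

Given the children and their copies, $(z_{v_k},aW_1,aW_2)$ has a Gaussian density that is uniformly bounded below on compact sets. Fix $R>2$, and put $R'=9R+2$, $\delta=U|X_1|$ and $g=\Delta_\delta H_k$. Then

$$Q_k\ge c_R\,n^k\,\mathbb E\int_0^1\!\int_{-R'}^{R'}\big(\Delta_{u|X_2|}\,g(x)\big)^2dx\,du.\tag{12}$$

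For $X_2\ne0$, let $m=\lceil8R/|X_2|\rceil$, so that $8R\le m|X_2|\le8R+2$. Compare $g(x)$ with $g(x+mu|X_2|)$ by telescoping in $m$ steps, and average over $u\in[0,1]$. This gives

$$\int_{-R}^Rg^2\le2m^2\int_0^1\!\int_{-R'}^{R'}\big(\Delta_{u|X_2|}\,g\big)^2dx\,du+\frac12\int_{\mathbb R}g^2.\tag{13}$$

For fixed $\delta\in(0,2]$, the tails are controlled by (11), (10) and the boundedness of $\varphi'$:

$$n^k\,\mathbb E\int_{|x|>R}g^2\le CM_{k-1}(\delta)\int_{|x|>R}\frac{\Delta_\delta\varphi(x)}\delta\,dx\le C\big(1-\varphi(R-2)\big)M_{k-1}(\delta).$$

Choose $R$ so that the last coefficient is at most $\theta/2$. By (13), conditionally on $\delta$ and $X_2$, the mean of $n^k$ times the double integral in (12) is at least

$$\frac1{4m^2}\big[M_k(\delta)-\theta M_{k-1}(\delta)\big]_+.$$

We have $m^{-2}\ge X_2^2/(8R+2)^2$. Moreover $X_2$ is independent of $\delta$, and $\mathbb EX_2^2=d(\pi_j)$. Taking expectations completes the proof. ∎

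### A.2 Proof of Corollary 3

Given layer $\ell$, the neurons of the next layer are iid with law $T\widehat\Pi_\ell$. Apply Hoeffding's inequality to a finite net of Lipschitz functions on $[-1,1]^I$. For any $\delta>0$, outside an event of probability $CLe^{-cN}$, we get

$$\operatorname{dist}(\widehat\Pi_0,\Pi)\le\delta,\qquad\operatorname{dist}(\widehat\Pi_{\ell+1},T\widehat\Pi_\ell)\le\delta\quad(\ell<L).$$

After decreasing $\varepsilon$, the convergence in Theorem 2 is uniform on the $\varepsilon$-balls around $\Pi$ and $\Pi_*$. Choose $k$ such that $T^j$ maps both balls to within $\varepsilon/2$ of $\Pi_*$ for all $j\ge k$. Since $T$ is Lipschitz, we can choose $\delta\le\varepsilon$ so that the error accumulated in $2k$ steps is at most $\varepsilon/2$.

For $k\le\ell<2k$, compare $\widehat\Pi_\ell$ with $T^\ell\widehat\Pi_0$. For $\ell\ge2k$, compare it with $T^k\widehat\Pi_{\ell-k}$ and use induction. ∎

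### A.3 Proof of Theorem 5

We adapt the classical moment argument for cascades and polymers on trees [KP76, DS88]. Put $Z_\ell(s)=\sum_{|v|=\ell}|D_v|^s$, whose mean is of order $\lambda(s)^\ell$.

Since $\inf_x|f'(x)|>0$ almost surely, Fatou's lemma gives $\liminf_{s\downarrow0}\lambda(s)\ge n$. So $s^{-1}\log\lambda(s)$ has a smallest minimiser $s_0\in(0,2]$. Its derivative has the sign of $s(\log\lambda)'(s)-\log\lambda(s)$, which is non-decreasing. It is therefore strictly decreasing on $(0,s_0)$.

The upper bound follows from $\|\nabla_\ell\|\le Z_\ell(s_0)^{1/s_0}$ and Markov's inequality.

For $s<s_0$, choose $p\in(1,2]$ with $\lambda(ps)<\lambda(s)^p$. In $Z_\ell^p=\sum_v|D_v|^sZ_\ell^{p-1}$, split the last factor according to the level $k$ at which a path leaves the path to $v$, using subadditivity of $x^{p-1}$.

By (4), conditionally on the subtree of the branching vertex, the common segments contribute at most $C\lambda(ps)^k$. Bound $\varphi'$ at that vertex by a constant. Its incoming weights and the subtrees of its children are independent, so Jensen's inequality gives

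$$\mathbb EZ_\ell(s)^p\le C\sum_{k=0}^\ell\lambda(ps)^k\lambda(s)^{p(\ell-k)}\le C\lambda(s)^{p\ell}.$$

By the Paley–Zygmund inequality, $Z_\ell(s)\ge c\lambda(s)^\ell$ with probability at least $c$.

Apply this to the $n^k$ independent subtrees on level $k$, and note that $\min_{|v|=k}|D_v|>0$ almost surely. Letting $\ell\to\infty$ and then $k\to\infty$, and using Markov's inequality for the reverse bound, we get $\ell^{-1}\log Z_\ell(s)\to\log\lambda(s)$ in probability for every $s<s_0$.

Finally, $\log Z_\ell$ is convex in $s$. Extrapolating from two points just below $s_0$ gives

$$\ell^{-1}\log Z_\ell(2)\ge\log\lambda(s_0)+(2-s_0)(\log\lambda)'(s_0)-o_{\mathbb P}(1)=2\Lambda-o_{\mathbb P}(1).\qquad∎$$

### A.4 Proof of Theorem 6

The ratio $A(t)/t$ is non-increasing. Hence $q$ is unique and $A'(q)\le A(q)/q<1$.

The stationary variance $\Sigma$ from Lemma 4 is an average of $n$ bounded iid variables. Its variance is $O(1/n)$, and its third and fourth central moments are $O(n^{-2})$. Taylor expansion in $\mathbb E\Sigma=\sigma_b^2+\mathbb EA(\Sigma)$ first gives $\mathbb E\Sigma=q+O(1/n)$, and then

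$$\operatorname{Var}\Sigma=\frac{C_4}n+O(n^{-2}),\qquad\mathbb E\Sigma=q+\frac{q_1}n+O(n^{-2}),\qquad q_1=\frac{C_4A''(q)}{2(1-A'(q))}.$$

The conditional variance of $\eta$ omits one summand, which lowers its mean by $A(q)/n+O(n^{-2})$. Expand the Gaussian densities in (5) in their mean and variance. Odd powers of $W_1$ vanish, $\mathbb EW_1^4=3$, and half the second derivative in the mean is the derivative in the variance. Thus

$$\mathcal L_2u(x)=\sigma_w^2\Big[1+\frac{q_1-A(q)+3\sigma_w^2x^2}n\,\partial_q+\frac{C_4}{2n}\,\partial_q^2\Big]\langle\varphi'^2\,u(\varphi)\rangle+O(n^{-2}\|u\|_\infty).$$

The leading operator has rank one. Its right eigenfunction is $1$, and its normalised left eigenfunctional is $u\mapsto\langle\varphi'^2u(\varphi)\rangle/\langle\varphi'^2\rangle$. First-order perturbation of this simple eigenvalue gives the stated formula for $\lambda(2)$, because

$$\partial_q^j\langle g\rangle=(2q)^{-j}\,\mathbb E\big[g(\sqrt q\zeta)\,\mathrm{He}_{2j}(\zeta)\big].$$

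Lastly, $\lambda(4)\le C/n$, so $\lambda(4)<\min(\lambda(2),\lambda(2)^2)$ for large $n$. By convexity of $\log\lambda$, both $\lambda(s)$ and $s^{-1}\log\lambda(s)$ then decrease on $(0,2]$. Hence $\chi=\lambda(2)=e^{2\Lambda}$. ∎

### A.5 Proof of Theorem 7

The density of $\mu$ is at most $C/\sigma_w$, so $\varphi(z)^2\to1$ in probability. The densities of $\eta/\sigma_w$ are uniformly Lipschitz. They converge uniformly to the centred Gaussian density $p_\tau$ of variance $\tau^2=b^2+(n-1)/n$. By (5), uniformly for $s\in[\frac12,2]$ and in operator norm,

$$\sigma_w^{1-s}\mathcal L_su(x)\longrightarrow e_s(x)\int\varphi'(z)^su(\varphi(z))\,dz,\qquad e_s(x)=n^{1-s/2}\,\mathbb E\big[|W_1|^sp_\tau(W_1x/\sqrt n)\big].$$

Apply this to the strictly positive function $u=e_s$. Positivity of $\mathcal L_s$ gives, uniformly in $s$,

$$\lambda(s)=\sigma_w^{s-1}\big(\kappa(s)+o(1)\big),\qquad\kappa(s)=\int\varphi'(z)^se_s(\varphi(z))\,dz,$$

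where $\kappa(s)$ is positive and continuous. Hence $\lambda(\frac12)\to0$, which gives $\Lambda\to-\infty$. Also $\lambda(2)\to\infty$, and

$$\chi\to\kappa(1)=\int_{-1}^1e_1(x)\,dx=n\,\mathbb P\big(\tau|\zeta|<|W_1|/\sqrt n\big)=\frac{2n}\pi\arctan\frac1{\tau\sqrt n}=\kappa.$$

At finite width, the gradient of an activation is $\varphi'(z)\,a\sum_jW_j\nabla^{(j)}$, where the $\nabla^{(j)}$ are the gradients of the neurons it reads. Integrating over its bias alone gives $\mathbb E\varphi'(z)^{1/2}\le C/\sigma_w$. By subadditivity of the square root, each layer multiplies $\mathbb E\|\nabla\|^{1/2}$ by at most $Cn\sqrt a/\sigma_w\le C'/\sqrt{\sigma_w}$. ∎
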